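# Does Batch Normalization Make Every Mini-Batch Symmetric?

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field theory of Batch Normalization (BatchNorm) assumes that a deep random network sends a mini-batch to a regular simplex. To our knowledge, this has been proved only for linear activation. We settle the question for the sign activation at every batch size $B\ge4$: convergence is geometric, and it fails for exactly two degenerate families of batches. We then prove the assumption for tanh, hard-tanh and sigmoid when the BatchNorm scale is large. Finally, a binary network of width $K$ follows the mean-field prediction up to a depth $e^{\Theta(K)}$, and no further.

## 1 Introduction

BatchNorm (Ioffe and Szegedy, 2015) couples the samples of a mini-batch, so a wide random network acts as a dynamical system on $B\times B$ Gram matrices. Yang et al. (2019) found a permutation-symmetric fixed point of this system and derived their gradient explosion theorem from it. Convergence to this point is their Assumption 1. They prove it for the identity activation. For other activations they give local stability criteria and simulations, and state that they cannot prove any characterization of the basin of attraction.

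Later global results concern linear networks (Daneshmand et al., 2021; Meterez et al., 2024), or assume geometric ergodicity of the hidden layers (Joudaki et al., 2023a). Nonlinear results are available when each pair of samples evolves separately, as with layer normalization or no normalization (Blumenfeld et al., 2019; Joudaki et al., 2023b; Joudaki and Hofmann, 2024). Mini-batch centering destroys this separation, and it can change the outcome: Nachum et al. (2024) observe that centering followed by ReLU expels one sample from the batch.

Our starting point is an idea of Sari et al. (2019), who studied the training of binary networks. BatchNorm followed by sign is a threshold, so its random scale can be replaced by a constant and only centering remains. This turns a $B$-dimensional integral into an explicit matrix map. From that map, i) we find the exact basin of attraction for sign, with a rate uniform in $B$; ii) we deduce global convergence for saturating activations at large scale; iii) we control finite binary networks with no ergodicity assumption.

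## 2 Preliminaries

As in Yang et al. (2019), let $B\ge4$. Put $n=B-1$, $c=1/n\le 1/3$, $J=\mathbf 1\mathbf 1^\top$, $P=I-J/B$ and $V=\mathbf 1^\perp$. Square brackets denote entrywise application of a function, and $\circ$ is the entrywise product.

At initialization, BatchNorm sends the dot products $s\in\mathbb R^B$ of a neuron to $\mathrm{BN}(s)=\gamma\sqrt B\,Ps/|Ps|$, where $\gamma>0$. The mean-field recursion for an activation $\phi$ starts at the Gram matrix $G_0$ of the inputs:
$$G_{l+1}=\mathbb E\,\phi[\mathrm{BN}(s)]\,\phi[\mathrm{BN}(s)]^\top,\qquad s\sim N(0,\Sigma_l),\qquad \Sigma_l=PG_lP .$$

For $\Sigma\succeq0$ with $\Sigma\mathbf 1=0$ and positive diagonal, write $r_i=\sqrt{\Sigma_{ii}}$, $D=\operatorname{diag}(r_i)$ and $R=D^{-1}\Sigma D^{-1}=(\rho_{ij})$. Then $R$ is the Gram matrix of the unit *directions* $u_i$ of the centered samples, and $\sum_i r_iu_i=0$.

Let $f=\arcsin$. Since $\operatorname{sign}[\mathrm{BN}(s)]=\operatorname{sign}[Ps]$, the Gaussian arcsine formula gives
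$$G_{l+1}=\tfrac2\pi f[R_l]\qquad(\phi=\operatorname{sign}).\tag{1}$$
The symmetric fixed point $G_*$ has unit diagonal and all other entries equal to $-\frac2\pi f(c)$.

Call $\Sigma$ *nondegenerate* if it is positive definite on $V$, that is, if the samples are affinely independent. With $\lambda_1\le\dots\le\lambda_n$ its eigenvalues on $V$, we track three scale-free quantities:
$$\kappa=\frac{\lambda_1}{(1+c)r_{\max}^2}\in(0,1],\qquad \eta=\frac{r_{\max}-r_{\min}}{r_{\max}+r_{\min}},\qquad \Phi=-\sum_{i=1}^n\log\frac{n\lambda_i}{\operatorname{tr}\Sigma}.$$
We have $\Phi\ge0$, with equality only when $\Sigma\propto P$. Up to a factor $n$, $\Phi$ is the isometry gap of Joudaki et al. (2023b) restricted to $V$. We borrow from them its use as a potential, and its control under normalization by the AM–GM inequality.

We use three facts from Horn and Johnson (2013). A power series with nonnegative coefficients, applied entrywise, preserves positive semidefiniteness (Schur). If $E,C\succeq0$ and $C$ has unit diagonal, then $\det(E\circ C)\ge\det E$ (Oppenheim). The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks (Fischer).

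Let $H(t)=f(t)-t$, which is odd with nonnegative Taylor coefficients, and let $b=H(1)=\pi/2-1$. The function
$$\psi(p)=pH'(1-p)=\sqrt{p/(2-p)}-p$$
increases on $[0,p_*]$ and decreases on $[p_*,1]$, where $p_*=0.1607\ldots$ solves $p(2-p)^3=1$. Define
$$\nu(p)=\arccos(1-p)-p-\psi(\min\{p,p_*\}),\qquad 0\le p\le1 .$$
Its derivative is $(1-p)p^{-1/2}(2-p)^{-3/2}$ below $p_*$ and $(p(2-p))^{-1/2}-1$ above. Both expressions are nonnegative and decreasing, and they agree at $p_*$. Since $\nu(0)=0$, it follows that $\nu$ is nondecreasing and $\nu(p)/p$ is nonincreasing.

## 3 Effect of One Layer

In this section $\Sigma$ is nondegenerate and $\Sigma'=Pf[R]P$; the factor $2/\pi$ does not affect $\kappa$, $\eta$ or $\Phi$. The difficulty is that centering makes $R$ singular, and makes the $r_i$ unequal again after every layer. We first bound the smallest eigenvalue.

**Lemma 1.** *If $\kappa(\Sigma)\ge k>0$, then $|\rho_{ij}|\le1-2k/3$ for $i\ne j$, and*
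$$\lambda_1(\Sigma')\ge(1+c)k+\nu(k).$$

**Proof of Lemma 1.** Let $Q=(1+c)k\,r_{\max}^2D^{-1}PD^{-1}$ and $p_i=Q_{ii}=k\,r_{\max}^2/r_i^2$. The hypothesis says that $A=R-Q=(\alpha_{ij})$ is positive semidefinite. Hence $k\le p_i\le1$, $\alpha_{ii}=1-p_i$, and for $i\ne j$,
$$\rho_{ij}=\alpha_{ij}-c\sqrt{p_ip_j},\qquad |\alpha_{ij}|\le\sqrt{(1-p_i)(1-p_j)}\le1-\sqrt{p_ip_j}.\tag{2}$$
This gives $|\rho_{ij}|\le1-(1-c)k\le 1-2k/3$.

Fix a unit vector $v\in V$. We have $|PD^{-1}v|\ge v^\top D^{-1}v\ge1/r_{\max}$, so $v^\top Rv\ge v^\top Qv\ge(1+c)k$.

It remains to bound $v^\top H[R]v$. Put
$$w_{ij}=H(\alpha_{ij})-H(\rho_{ij})\ge0,\qquad w_i=H(1-p_i+cp_i)-H(1-p_i).$$
Expand $w_{ij}$ in powers of $\alpha_{ij}$ and $c\sqrt{p_ip_j}$. By (2), each term is bounded in absolute value by the geometric mean of the corresponding terms of $w_i$ and $w_j$. Cauchy–Schwarz gives $w_{ij}\le\sqrt{w_iw_j}$.

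Since $v$ has coordinates of both signs, each $i$ has at most $n-1$ partners $j\ne i$ with $v_iv_j>0$. Thus
$$\sum_{i\ne j}w_{ij}v_iv_j\le\sum_{i\ne j,\ v_iv_j>0}\frac{w_iv_i^2+w_jv_j^2}{2}\le(n-1)\sum_iw_iv_i^2 .$$
Convexity of $H$ on $[0,1]$ and $(n-1)c=1-c$ give $(n-1)w_i\le\psi((1-c)p_i)\le\psi(\min\{p_i,p_*\})$. Also $b-H(1-p)=\arccos(1-p)-p$. As $H[A]\succeq0$,
$$v^\top H[R]v\ge\sum_i\{b-H(1-p_i)-(n-1)w_i\}v_i^2\ge\sum_i\nu(p_i)v_i^2\ge\nu(k).\qquad\square$$

Next we bound the diagonal. For $0\le k\le1/2$ define
$$x=1-\frac{2k}3,\qquad \varepsilon=0.35H(x),\qquad \mu=\frac{0.65H(x)}x,\qquad g=\frac\pi2-(1+\mu)x-\frac{b-\mu}3,$$
$$U(k,\eta)=b+3\varepsilon+(1+\mu)\left(x+\tfrac13\right)(2\eta+\eta^2).\tag{3}$$
Since $\mu\le0.65b$, we have $g\ge\frac23(b-\mu)>0.133$.

**Lemma 2.** *If $\kappa(\Sigma)\ge k$ with $0\le k\le 1/2$, and $\eta=\eta(\Sigma)$, then*
$$(1+c)\max_i\Sigma'_{ii}\le1+c+U(k,\eta),\qquad \eta(\Sigma')\le\frac\varepsilon g+0.94\max\Big\{\eta-\frac\varepsilon g,0\Big\}.$$

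**Proof of Lemma 2.** We first show that $|H(\rho)-\mu\rho|\le\varepsilon$ for $|\rho|\le x$. By oddness, take $\rho=tx$ with $0\le t\le1$. Convexity gives $H(tx)\le tH(x)$, which proves the upper bound. For the lower bound,
$$H(tx)/H(x)\ge H(t)/b\ge0.65t-0.35 .$$
The first inequality is Chebyshev's sum inequality for the decreasing sequences $t^m$ and $x^m$, weighted by the coefficients of $H$. The second is a linear bound of the kind used by Goemans and Williamson (1995). It holds because the convex function $f(t)-(1+0.65b)t$ has its minimum $-0.1845\ldots>-0.35b$ at $t=0.6841\ldots$.

By Lemma 1 (trivially if $k=0$), we may therefore write
$$f[R]=(1+\mu)R+(b-\mu)I+Z,\qquad Z_{ii}=0,\quad|Z_{ij}|\le\varepsilon .\tag{4}$$

Let $\bar u$ be the mean direction and $r_0=(r_{\max}+r_{\min})/2$. Since $\sum r_ju_j=0$, we have $\bar u=B^{-1}\sum_j(1-r_j/r_0)u_j$, where $|1-r_j/r_0|\le\eta$. With $\beta=(1+nx)/B=(x+c)/(1+c)$, this yields
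$$|\langle u_i,\bar u\rangle|\le\beta\eta,\qquad|\bar u|^2\le\beta\eta^2 .$$
Hence $(PRP)_{ii}=|u_i-\bar u|^2\le1+\beta(2\eta+\eta^2)$. Moreover,
$$|(PZP)_{ii}|\le\varepsilon(\|Pe_i\|_1^2-\|Pe_i\|_2^2)=\varepsilon(3-4/B)/(1+c).$$
Substituting in (4),
$$(1+c)\Sigma'_{ii}\le1+c+b+c\mu+(3-4/B)\varepsilon+(1+\mu)(x+c)(2\eta+\eta^2).$$
Since $x\ge2/3$, we have $c\mu\le3c\varepsilon\le4\varepsilon/B$. The first claim follows.

For the second claim put $a=\pi/2$. Let $m_i$ be the row means of $f[R]$ and $m$ their mean. Then $\Sigma'_{ii}=a-2m_i+m$, and $m\ge m_i^2/a$ because $f[R]\succeq0$. By (4), $|m_i-o|\le z$, where
$$o=\frac{b-\mu}B,\qquad z=\frac{(1+\mu)(x+c)\eta+\varepsilon}{1+c}.$$

We claim that $\eta(\Sigma')\le z/(a-2o)$. This is trivial unless $w=a-o-z>0$. In that case the diagonal entries of $\Sigma'$ are at least $w^2/a$ and differ by at most $4z$. So $r'_{\max}/r'_{\min}\le W/w$, where $W=\sqrt{w^2+4za}\ge w+2z$. Therefore
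$$\eta(\Sigma')\le\frac{W-w}{W+w}=\frac{4za}{(W+w)^2}\le\frac{za}{(a-o)^2}\le\frac z{a-2o}.$$

Finally, $d=(1+c)(a-2o)$ satisfies $d\le2\pi/3$ and
$$d-(1+\mu)(x+c)=a-(1+\mu)x-c(b-\mu)\ge g .$$
Thus $\eta(\Sigma')\le(1-g/d)\eta+\varepsilon/d$, with $0\le1-g/d\le0.94$. $\square$

These two lemmas will bring any nondegenerate batch into the region $\kappa\ge1/2$. They lose too much to identify the limit, so inside that region we use the determinant.

**Lemma 3.** *If $\kappa(\Sigma)\ge1/2$, then $\Phi(\Sigma')\le0.99\,\Phi(\Sigma)$.*

**Proof of Lemma 3.** Introduce two correlation matrices, both equal to $I$ at the fixed point:
$$E=\frac{R+cJ}{1+c},\qquad F=\frac{f[R]+f(c)J}{\pi/2+f(c)} .$$
We prove the chain
$$\Phi(\Sigma')\le-\log\det F\le-0.99\log\det E\le0.99\,\Phi(\Sigma).\tag{5}$$

For the first inequality, let $t=\mathbf 1^\top F\mathbf 1/B$. The matrix $PFP$ is proportional to $\Sigma'$ and has trace $B-t$. Fischer's inequality and AM–GM give
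$$\det F\le t\,\big((B-t)/n\big)^ne^{-\Phi(\Sigma')}\le e^{-\Phi(\Sigma')}.$$

For the last inequality, scale so that $\operatorname{tr}\Sigma=B$. The mean $\bar r$ of the $r_i$ is then at most $1$. We have $R+cJ=D^{-1}(\Sigma+c\,rr^\top)D^{-1}$ and $\det(\Sigma+c\,rr^\top)=(1+c)\bar r^2\prod_i\lambda_i$. Hence
$$\det E=e^{-\Phi(\Sigma)}\,\bar r^2\Big/\prod_ir_i^2\ge e^{-\Phi(\Sigma)}\,\bar r^{\,2-2B}\ge e^{-\Phi(\Sigma)}.$$

For the middle inequality, factor $F=E\circ M[R]/M(1)$, where
$$M(\rho)=\frac{f(\rho)+f(c)}{\rho+c}=\int_0^1f'(t\rho-(1-t)c)\,dt .$$
As a function of $c\in[0,1/3]$, $M(1)$ decreases from $\pi/2$ to $1.4329\ldots$. Take $A$ from the proof of Lemma 1 with $k=1/2$, and put $M_0(\alpha)=\int_0^1f'(t\alpha)\,dt$. Then $M_0[A]\succeq0$. The diagonal entries of $M[R]-M_0[A]$ are at least $1.4329-M_0(1/2)=1.4329-\pi/3>0.3857$.

For an off-diagonal entry, set $z=t|\alpha_{ij}|\le t/2$. By (2), the arguments of the two integrands differ by at most $c(1-z)$. Since $f'$ has nonnegative Taylor coefficients and is convex, the integrands differ by at most
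$$f'(z+c(1-z))-f'(z)\le3c\,\{f'(y)-f'(z)\},\qquad y=z+(1-z)/3 .$$
The expression in braces increases with $z$. Indeed, its derivative is $\{(1-y)f''(y)-(1-z)f''(z)\}/(1-z)$, and $(1-y)f''(y)=yf'(y)/(1+y)$ is increasing. So the absolute off-diagonal entries in any row sum to at most
$$3\int_0^1\Big\{f'\Big(\frac{1+t}3\Big)-f'\Big(\frac t2\Big)\Big\}dt=9\{f(2/3)-f(1/3)\}-\pi<0.3675 .$$

Diagonal dominance gives $M[R]\succeq0.018I$. Consequently $M[R]/M(1)=0.01I+0.99C$ for a correlation matrix $C$, and $F=0.01I+0.99\,E\circ C$. Concavity of $\log\det$ and Oppenheim's inequality complete (5). $\square$

## 4 BatchNorm and Depth

We now iterate the one-layer bounds. We assume that no input equals the batch mean, so that the directions are defined and the value of $\operatorname{sign}(0)$ plays no role.

**Theorem 1.** *Let $B\ge4$ and $\phi=\operatorname{sign}$. Then $G_l\to G_*$ if and only if the input directions $u_1,\dots,u_B$ are distinct and the set they form is not closed under negation. In that case $\Sigma_2$ is nondegenerate.*

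*Moreover, there is an absolute constant $C$ such that every nondegenerate $\Sigma_0$ satisfies*
$$\Phi(\Sigma_l)\le B\cdot0.99^{\,l-l_0}\quad\text{for all }\ l\ge l_0=C+\log_2\log_2\frac2{\kappa(\Sigma_0)} .$$

**Proof of Theorem 1.** Suppose first that $\Sigma_0$ is nondegenerate. By Lemma 1, so is every $\Sigma_l$. Write $\kappa_l=\kappa(\Sigma_l)$.

Table 1 in Section 7 lists points $0=k_0<k_1<\dots<k_{13}=1/2$. Let $\bar\eta_j=\min\{1,\varepsilon/g\}$, evaluated at $k_j$, and $U_j=U(k_j,\bar\eta_j)$. The table shows that
$$U_j\le6.66,\qquad U_j+0.01\le\nu(k_{j+1})/k_{j+1}\qquad(0\le j\le12).\tag{6}$$

We prove by induction on $j$ that $\kappa_l\ge k_j$ from some layer on. This is trivial for $j=0$. Assume it for $j$. By Lemma 2, any excess of $\eta(\Sigma_l)$ over $\bar\eta_j$ then shrinks by a factor $0.94$ per layer. After an absolute number of further layers, $U(k_j,\eta(\Sigma_l))\le U_j+0.005$ holds permanently.

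Put $k=\min\{\kappa_l,k_{j+1}\}$. Lemmas 1 and 2, the monotonicity of $\nu(p)/p$, and (6) now give
$$\kappa_{l+1}\ge\frac{(1+c)k+\nu(k)}{1+c+U_j+0.005}\ge1.0006\,\min\{\kappa_l,k_{j+1}\}.$$
Thus $\kappa_l$ reaches $k_{j+1}$ and never falls below it again.

For $j\ge1$ this takes an absolute number of layers. For $j=0$ we use $\nu(p)\ge\sqrt{2p}-\sqrt{p/(2-p)}\ge0.7\sqrt p$ on $[0,0.01]$. It gives $\kappa_{l+1}\ge\nu(\kappa_l)/8\ge\sqrt{\kappa_l}/12$ while $\kappa_l\le0.01$. So $\kappa_l$ reaches $1/288$ within $1+\log_2\log_2(2/\kappa_0)$ layers, and the rest of this stage also takes an absolute number of layers.

Hence $\kappa_l\ge1/2$ for all $l\ge l_0$. This implies $\Phi(\Sigma_l)\le n\log2$, and Lemma 3 gives the stated rate. In particular $R_l\to(1+c)P$, so $G_l\to G_*$ by (1).

Now let $\Sigma_0$ be arbitrary. The matrix $G_1$ is the Gram matrix of the unit vectors $y_i=\operatorname{sign}\langle u_i,\cdot\rangle$ in Gaussian $L^2$. They are not all equal, so their mean $\bar y$ lies strictly inside the unit ball, and the new directions, those of $y_i-\bar y$, are defined.

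If $u_i=u_j$, then $(G_l)_{ij}=1$ for all $l\ge1$. If the directions are distinct and closed under negation, then $\bar y=0$ and the new directions have the same two properties. In that case every $G_l$ with $l\ge1$ has an entry $-1$. Neither sequence converges to $G_*$.

In the remaining case, the set $S$ of indices whose direction has no antipodal partner is nonempty, and $\bar y=B^{-1}\sum_{i\in S}y_i$. The new directions are distinct, because a ray from $\bar y$ meets the unit sphere once. Sign functions attached to distinct lines are linearly independent, since each jumps across its own hyperplane.

If two new directions were antipodal, then $\bar y=ty_i+(1-t)y_j$ for some $i\ne j$ and $0<t<1$. Independence forces $S\subseteq\{i,j\}$, say $i\in S$, and then $t=1/B$. The coefficient of $y_j$ would be $1-1/B$ on the right and $0$ or $1/B$ on the left, which is impossible. So the new directions span $B$ distinct lines, $G_2$ is positive definite, and the first part applies to $\Sigma_2$. $\square$

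Two consequences are worth recording. i) A nondegenerate batch needs only $O(\log B+\log\log(4/\kappa_0))$ layers to become symmetric to a fixed accuracy. ii) Unlike in the linear case, the inputs need not have full rank. A generic batch in the plane already converges, whatever its size.

## 5 BatchNorm and Saturation

A saturating activation approaches sign as $\gamma$ grows. Continuity alone does not transfer Theorem 1, because the nondegenerate batches do not form a compact set. We must also show that nearly degenerate batches are repelled from the boundary.

**Theorem 2.** *Let $B\ge4$. Let $\phi\not\equiv0$ be continuous, odd, bounded, and concave on $[0,\infty)$. There is $\gamma_0=\gamma_0(B,\phi)$ such that, for every $\gamma\ge\gamma_0$ and every nondegenerate $\Sigma_0$, the sequence $G_l$ converges geometrically to the symmetric fixed point.*

**Proof of Theorem 2.** Constants may depend on $B$ and $\phi$. Scale so that $\phi(\infty)=1$. Then $\phi$ is nondecreasing, and its slope is at least $a$ on $[-a,a]$ for some $a\in(0,1]$. Concavity gives $0\le t\phi'(t)\le1$ for almost every $t>0$, so
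$$|\phi(\lambda t)-\phi(t)|\le|\log\lambda|\qquad(\lambda>0).\tag{7}$$

Let $T_\gamma$ be the map $\Sigma_l\mapsto\Sigma_{l+1}$, and put $\tau=\gamma\sqrt B$. We claim that for all large $\gamma$, uniformly over nondegenerate $\Sigma$ with $\kappa=\kappa(\Sigma)$,
$$\kappa(T_\gamma\Sigma)\ge C^{-1}\min\{\sqrt\kappa,\tau\kappa\}.\tag{8}$$

Scale so that $r_{\max}=1$, which gives $\Sigma\succeq\kappa P$. Fix a unit vector $v\in V$ and an index $i$ with $|v_i|\ge B^{-1/2}$. Put $F(s)=\sum_mv_m\phi(\tau s_m/|s|)$. The diagonal of $T_\gamma\Sigma$ is at most $4$, so it suffices to bound $\mathbb EF(s)^2$ from below for $s\sim N(0,\Sigma)$.

Write $s=s^\circ+\xi w$, where $\xi=s_i/r_i$ and $w=\Sigma e_i/r_i$. Then $\xi$ is standard normal and independent of $s^\circ$. Also $s^\circ_i=0$ and $\|w\|_\infty\le1$. Set $N=|s^\circ|$ and $\Lambda_j(s)=\sqrt\kappa\,(e_i-e_j)^\top\Sigma^+s$, where $\Sigma^+$ is the pseudoinverse.

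From $\Sigma\succeq\kappa P$ we get $\operatorname{Var}\Lambda_j(s^\circ)+\Lambda_j(w)^2\le2$, and $\operatorname{Var}(s_j^\circ-s_m^\circ)\ge2\kappa$ for distinct $j,m\ne i$. We also have $\mathbb EN^2\le B$. The bound on the Gaussian density and Chebyshev's inequality show that
$$\Omega=\Big\{\sqrt\kappa/10\le N\le4\sqrt B,\ \ \max_j|\Lambda_j(s^\circ)|\le4\sqrt B\Big\}$$
has probability at least $1/2$.

Let $\delta=\zeta\sqrt\kappa$ for a small constant $\zeta$, and $\omega=\frac12\max\{\delta,aN/(2\tau)\}$. Work on the event $\mathcal E=\Omega\cap\{-\omega\le\xi\le0\}$. Choose $j$ maximizing $|s_j^\circ|$, so that $j\ne i$, and put $d=\delta(e_i-e_j)$.

For small $\zeta$ and large $\tau$ we have $\omega\le1$, $N/2\le|s|\le2N$ and $|s_j|\ge N/(2\sqrt B)$. Adding $d$ multiplies $|s|$ and $s_j$ by factors $1+O(\delta/N)$. By (7),
$$F(s+d)-F(s)=v_i\Big\{\phi\Big(\frac{\tau(s_i+\delta)}{|s|}\Big)-\phi\Big(\frac{\tau s_i}{|s|}\Big)\Big\}+O(\delta/N).$$

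If $\delta\le aN/(2\tau)$, both arguments lie in $[-a,a]$, and the term in braces is at least $a\tau\delta/(2N)$. Otherwise $-\delta/2\le s_i\le0$, and it is at least $\phi(a/8)$. The error term is controlled by
$$\delta/N\le\max\{10\zeta,1/\tau\}\min\{1,\tau\delta/N\}.$$
Fixing $\zeta$ small and taking $\tau$ large, we obtain $|F(s+d)-F(s)|\ge C^{-1}\min\{1,\tau\delta/N\}$ on $\mathcal E$.

On $\mathcal E$, the logarithm of the ratio of the Gaussian densities at $s$ and $s+d$ is at most $\zeta\Lambda_j(s)+\zeta^2\le C$. Changing variables separately for each $j$ gives $\mathbb E[1_{\mathcal E}F(s+d)^2]\le C\,\mathbb EF(s)^2$. Therefore, with $C$ changing between occurrences,
$$\mathbb EF(s)^2\ge C^{-1}\,\mathbb E\big[1_\Omega\,\omega\min\{1,\tau\delta/N\}^2\big]\ge C^{-1}\min\{\delta,\tau\delta^2\}.$$
This proves (8). Consequently there is $\kappa_\circ>0$ such that, for all large $\gamma$, $\kappa$ at least doubles whenever it is below $\kappa_\circ$. Every orbit thus meets the set $\{\kappa\ge\kappa_\circ\}$.

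Normalize traces to $n$, and denote the resulting maps by $\hat T_\gamma$ and, for sign, $\hat T$. All of them fix $P$ by permutation symmetry. Near $P$ we have $\Phi(P+\Delta)=\frac12\|\Delta\|_F^2+O(\|\Delta\|_F^3)$. So Lemma 3 bounds the norm of the derivative of $\hat T$ at $P$ by $\sqrt{0.99}$.

Differentiating the Gaussian density on $V$ and using dominated convergence shows that $\hat T_\gamma\to\hat T$ in $C^1$ on compact sets of nondegenerate matrices. Hence one fixed ball around $P$ is contracted by $\hat T_\gamma$ for all large $\gamma$. By Theorem 1, a single iterate $\hat T^m$ maps the compact set $\{\kappa\ge\kappa_\circ\}$ into the ball of half that radius. For large $\gamma$, $\hat T_\gamma^m$ maps it into the full ball. Finally, $G_{l+1}$ is a smooth scale-free function of $\Sigma_l$, so it converges geometrically too. $\square$

Theorem 2 covers tanh and hard-tanh. It also covers the sigmoid, since centering removes an additive constant. For these activations at large scale, Assumption 1 of Yang et al. (2019) is no longer needed as a hypothesis on nondegenerate batches.

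## 6 BatchNorm and Width

Consider a binary network of width $K$,
$$X_0\in\{\pm1\}^{B\times K},\qquad X_{l+1}=\operatorname{sign}[PX_lW_l],$$
with independent uniform weights in $\{\pm1\}$ and $\operatorname{sign}(0)=1$. Let $\hat G_l=X_lX_l^\top/K$, and start (1) at $G_0=\hat G_0$.

**Theorem 3.** *Let $B\ge4$ and $PG_0P\succeq\lambda P$ with $\lambda>0$. There is $C=C(B,\lambda)$ with the following property. If $L\ge1$, $0<\delta<1$ and $K\ge C\log(2L/\delta)$, then with probability at least $1-\delta$,*
$$\max_{l\le L}\|\hat G_l-G_l\|_F\le C\sqrt{\log(2L/\delta)/K}.$$
*Conversely, $\hat G_l$ has an off-diagonal entry equal to $1$ with probability at least $1-\exp(-l\,3^{-K})$.*

**Proof of Theorem 3.** Let $\Psi$ be the map (1). It is smooth on the open set $\mathcal O$ of unit-diagonal symmetric matrices $G$ with $PGP$ nondegenerate, since $|\rho_{ij}|<1$ there for $i\ne j$. By Theorem 1, the orbits of all admissible $G_0$ converge uniformly. They therefore stay in one compact subset of $\mathcal O$. Fix a compact neighborhood $\mathcal K\subset\mathcal O$ of that subset.

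The maps $\Psi$ and $\hat T$ are compositions of the same two maps in opposite orders. So the derivative of $\Psi$ at $G_*$ has spectral radius below $1$, and $\Psi$ contracts a ball around $G_*$ in a suitable norm.

Suppose an error of size at most $\epsilon$ is added at each layer. The exact orbit enters the ball of half the radius after a bounded number of layers. During these layers the errors are amplified by a bounded factor, and afterwards they sum geometrically. For small $\epsilon$, the perturbed orbit thus stays in $\mathcal K$ and within $C\epsilon$ of the exact one.

To bound the error of one layer, we fix the BatchNorm scale at $K^{-1/2}$, as Sari et al. (2019) do. Condition on $X_l$ with $\hat G_l\in\mathcal K$, and let $w$ be a column of $W_l$. Any two coordinates of $PX_lw/\sqrt K$ form a sum of $K$ independent centered vectors of size $O(K^{-1/2})$, with covariance bounded below.

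Bentkus (2005) proved that a sum of independent centered vectors $Y_k\in\mathbb R^2$, with total covariance $I$, differs from the standard Gaussian on every convex set by $O(\sum_k\mathbb E|Y_k|^3)$. After a linear change of variables this applies to quadrants, and gives
$$\mathbb E(\hat G_{l+1}\mid X_l)=\Psi(\hat G_l)+O(K^{-1/2}).$$
The $K$ neurons are conditionally independent. Hoeffding's inequality and a union bound over entries and layers, stopped at the first exit from $\mathcal K$, give $\epsilon=O(\sqrt{\log(2L/\delta)/K})$. This proves the first claim.

For the converse, each neuron gives the same sign to two of any three samples. Given $X_l$, some fixed pair therefore agrees at each neuron with probability at least $1/3$, and at all neurons with probability at least $3^{-K}$. Samples that have merged never separate. $\square$

The depth up to which the prediction holds is therefore $e^{\Theta(K)}$. The merging mechanism behind the upper limit also appears in sign networks without BatchNorm (Jonasson et al., 2023).

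## 7 Numerical Values

Table 1 verifies (6). Each row is a direct evaluation of (3) and of $\nu$, using $b=0.570796\ldots$ and $\psi(p_*)=0.13488\ldots$. No entry depends on $B$.

| $k_j$ | $k_{j+1}$ | $\bar\eta_j\approx$ | $U_j\le$ | $\nu(k_{j+1})/k_{j+1}\ge$ |
|---|---|---|---|---|
| 0 | 0.010 | 1 | 6.66 | 7.06 |
| 0.010 | 0.015 | 0.861 | 5.32 | 5.76 |
| 0.015 | 0.022 | 0.764 | 4.64 | 4.75 |
| 0.022 | 0.030 | 0.667 | 4.00 | 4.07 |
| 0.030 | 0.040 | 0.586 | 3.49 | 3.52 |
| 0.040 | 0.052 | 0.511 | 3.05 | 3.08 |
| 0.052 | 0.068 | 0.443 | 2.66 | 2.69 |
| 0.068 | 0.090 | 0.375 | 2.30 | 2.33 |
| 0.090 | 0.125 | 0.307 | 1.95 | 1.97 |
| 0.125 | 0.180 | 0.234 | 1.60 | 1.63 |
| 0.180 | 0.270 | 0.163 | 1.27 | 1.28 |
| 0.270 | 0.380 | 0.098 | 0.99 | 1.01 |
| 0.380 | 0.500 | 0.056 | 0.81 | 0.82 |

**Table 1: At every stage, the gain in the smallest eigenvalue (last column, rounded down) exceeds the growth of the largest variance (fourth column, rounded up).**

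## 8 Conclusion

In front of a sign activation BatchNorm only centers, and this made it possible to determine its basin of attraction exactly. A mini-batch becomes symmetric unless two samples share a direction or all directions come in opposite pairs. Convergence from nondegenerate batches carries over to saturating activations at large scale, and finite binary networks track it for exponentially many layers. Our proofs do not cover ReLU, or tanh at the default scale $\gamma=1$, and the constants of Theorems 2 and 3 depend on the batch size.
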